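# Best-Possible Secure Aggregation for Arbitrary Rules against Malicious Clients and Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ clients with private inputs and a server that must learn a function of them. For every function on a finite domain $X$, we construct a protocol that needs no computational assumption, trusted dealer or honest majority. If the server is honest, any number of malicious clients learn nothing, cannot block the output, and can influence it only by choosing their own inputs. If the server is malicious and colludes with any set of clients, it learns only the residual function of the entire honest set. We show that this leakage is unavoidable. The error is $2^{-\lambda}$ and the communication is $(\lambda|X|)^{O(N)}$ bits. It follows that every function has a best-possible information-theoretic protocol against malicious adversaries, with guaranteed output whenever a majority is honest.

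## I. Introduction

Secure aggregation [2] lets a federated learning server add the clients' updates without seeing them individually. Many tasks need more than a sum. Tang, Zhu, Li and Sun [1] average embeddings over a hidden set of owners, and robust training uses medians and majority votes. The protocol of [1] assumes that everyone follows it, that fewer than half of the clients collude, and that the server never joins them.

Without these assumptions, two requirements conflict. An honest server must reject illegal contributions and finish without the clients who sent them. A malicious server must not be able to use that power to exclude an honest client and isolate the others. Computational protocols resolve such conflicts with commitments and proofs. Here there is no honest majority to hold a commitment, and the adversary is unbounded.

In this paper we show that both requirements can be met unconditionally, for every aggregation rule. Our protocol, named SecFA, gives an honest server full security with guaranteed output. A malicious server learns only the *residual function* [4], which is the rule with all honest inputs fixed and the remaining inputs left free.

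SecFA rests on three ideas. First, the rule is evaluated on random inputs by a recursion in which each client serves as receiver for the clients before it. The receiver's checks are arranged so that its verdict is independent of the input. Second, nodes secretly mask some of their messages. This makes it possible to trace maliciously chosen randomness without letting honest clients be framed. Third, clients secretly void some precomputed tables, so that a failure on the real inputs can be investigated without exposing them.

The closest work is that of Halevi, Ishai, Kushilevitz and Rabin [3]. They defined *best-possible* information-theoretic computation: standard security against a minority and residual privacy against a majority. They achieved it for particular classes of functions, and extended some of their protocols to malicious parties. Corollary 1 below gives it for all functions against malicious parties. Broadbent and Tapp [11] also treat particular tasks without an honest majority.

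General results are known in other models. Residual privacy can be obtained from a trusted dealer [5] or from obfuscation [6], [7]. Statistical additive encodings exist for all functions when the server colludes with nobody [8]. Guaranteed output against a minority cannot in general be combined with standard privacy against a majority [9], [10], and [9] gives computational protocols for a relaxed goal. We borrow sums over a key graph and the removal of disputed edges from [12], [13], the veto by a random sum from [3], [11], and cut-and-choose with majority decoding from [14].

**Notation.** We write $[n]=\{1,\dots,n\}$. For a set $H$ of clients, $x_H$ is the restriction of $x$ to $H$. Vectors and matrices are over $\mathbb F_2$. Distance between distributions is total variation distance.

## II. Problem Formulation

Client $i\in[N]$ holds $x_i$ in a finite set $X_i$ with $|X_i|\ge2$. Let $X=X_1\times\dots\times X_N$. The server, node $0$, must compute a public function $f(x)$. For embedding aggregation, $X_i$ consists of the admissible entity sets with their quantized embeddings. Any validity condition, such as a norm bound, is part of the definition of $X_i$.

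The network is synchronous. It has private authenticated channels between all pairs of nodes and a broadcast channel. Nodes have independent private randomness.

**Threat Model.** A computationally unbounded adversary corrupts a fixed set $C\subseteq[N]$ of any size, and possibly the server. Corrupt nodes may deviate arbitrarily and may speak last in each round. The honest clients are $H=[N]\setminus C$.

**Security Goals.** A protocol is *$\varepsilon$-secure* if the following hold for every adversary.

- **(S1) Honest server.** There is a random pair $(V,\xi)$, with $\xi\in X_C$, whose law does not depend on $x_H$. For every $x_H$, the pair (adversary's view, server's output) is within $\varepsilon$ of $(V,f(x_H,\xi))$.
- **(S2) Corrupt server.** If $f(x_H,\cdot)=f(x'_H,\cdot)$ as functions on $X_C$, then the adversary's views on $x_H$ and $x'_H$ are within $\varepsilon$.

Goal (S1) allows no abort. It also requires the corrupt inputs to be legal and independent of the honest ones.

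## III. SecFA Protocol

Let $c$ be a sufficiently large absolute constant. Set
$$Q=2^N|X|,\qquad \kappa=c\lceil\lambda+N\log Q\rceil,\qquad R=cQ^2\kappa,\qquad K=cN^6\kappa,$$
$$L=8\kappa(16N)^N,\qquad p=\frac1{8N},\qquad \delta=\frac1{200N^3},\qquad \theta=2\delta K.$$
A *random $p$-subset* contains each element independently with probability $p$. It is redrawn if it contains more than a $2p$ fraction of the elements.

### A. Sums, Tests and Inspection

The nodes maintain a public *trust graph*, initially complete. The protocol proceeds in *attempts*, each with fresh randomness. An attempt ends with an output or with the deletion of one edge. A node whose broadcast is missing or visibly breaks the rules loses one of its edges. A missing private message is read as zero. Ties are broken by fixed public rules.

Only the connected component of the server is *active* in an attempt. Inputs of inactive clients are fixed to public defaults, and $f$ and $X$ are restricted accordingly. The active clients are renumbered $1,\dots,m$ in breadth-first order from the server, so each has an adjacent *parent* with a smaller number. If $m=0$, the server outputs the value of $f$ at the defaults.

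**Sums.** To deliver a sum to a receiver $r$, one endpoint of each active edge sends the other a fresh uniform pad. Each active node other than $r$ broadcasts its vector plus all its incident pads. A node with nothing to contribute uses the zero vector. The receiver adds the broadcasts and its own incident pads.

**Tests.** A test tells a receiver $r\notin[n]$ whether any of the clients $1,\dots,n$ *objects*. Each test has its own uniform vectors $A_i,B_i\in\mathbb F_2^\kappa$, held by client $i$. Its *certificate* is the matrix $\sum_iA_iB_i^{\mathsf T}$.

To run the test, client $i$ contributes $A_i$ to a sum if it objects, and zero otherwise. The result is a *match* if the sum is zero. A certificate of rank $n$ proves that the $A_i$ are linearly independent. In that case a correctly executed test matches exactly when nobody objects.

**Lists.** A list has $R$ rows. Client $i$ privately draws the $i$th entry of each row uniformly from its alphabet. To *compare* two rows, the clients run a test in which a client objects if its two entries differ. A list is *complete* if every possible row occurs in it.

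**Inspection.** To inspect a part of an attempt, every node broadcasts its inputs, coins and pads for that part. A node loses an edge if its earlier broadcasts differ from what the protocol prescribes on these data. Otherwise, an edge is deleted if its endpoints disagree about a pad.

Inspection never deletes an edge between honest nodes. If it deletes nothing, the published data form an execution with the same broadcasts in which everyone follows the protocol, possibly with unusual coins. We inspect only after events that are impossible in such an execution, so every inspection deletes an edge.

### B. Certified Sampling

The procedure $\mathsf{Sample}(r,n)$ prepares lists and tests for clients $1,\dots,n$ and receiver $r$. The *tape* $\omega_i$ of client $i$ holds its list entries and its vectors for all required tests. Its contribution $e_i(\omega_i)$ contains its terms of all certificates, and its contributions to the comparisons of all pairs of rows within each list.

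A sum is *good* if every certificate has rank $n$ and, in every list, the number of rows matching no earlier row is at least the number of possible rows. Thus, if $\sum_ie_i(\omega_i)$ is good, all tests are exact and all lists are complete.

Let $\varphi(\omega_1,\dots,\omega_i)$ be the probability that this sum is not good when the remaining tapes are drawn honestly. We use $O(R^4)$ tests and at most $2R$ lists, with at most $Q$ possible rows. Hence
$$\varphi(\varnothing)\le O(R^4)\,2^{n-\kappa}+2RQe^{-R/Q}<\delta^n.\tag{1}$$
The *suspect* of $(\omega_1,\dots,\omega_n)$ is the first $i$, if any, with $\varphi(\omega_1,\dots,\omega_i)\ge\delta^{n-i}$.

1. The clients draw $K$ independent instances of their tapes. Each active node $v\ne r$ picks a random $p$-subset $M_v\subseteq[K]$. It *masks* each instance in $M_v$ by adding a fresh uniform vector to its contribution. The $K$ sums are delivered to $r$, which announces whether at least $K/2$ are good.
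2. If so, the sets $M_v$ are broadcast. They cover at most $K/4$ instances. The receiver announces the first good instance that nobody masked, and the clients keep its tapes.
3. If not, clients $1,\dots,n$ broadcast all their tapes, one client at a time in this order. Only then is the call inspected for inconsistencies.
4. If no inconsistency is found, let $j$ be the most frequent suspect, and let $S$ be the set of instances with suspect $j$. Put
$$w(r)=p|S|,\qquad w(v)=|S\cap M_v|\quad(v\ne r).$$
If $w(j)>\theta$, node $j$ loses an edge. Otherwise an edge $uv$ with $|w(u)-w(v)|>\theta$ is deleted.

Step 3 is the one exception to the rule that inspection always deletes an edge. Here the failure may come from the coins alone, and Step 4 handles that case.

### C. Evaluation on Disposable Inputs

In $\mathsf{Eval}(r,n,F)$, clients $1,\dots,n$ hold $z\in Z=Z_1\times\dots\times Z_n$, where $|Z|\le Q$. The receiver $r$ is to learn $F(z)$. For $n=0$ the function is a known constant. For $n\ge1$ the steps are as follows. An abort or deletion in a subcall stops all enclosing calls.

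1. One call to $\mathsf{Sample}(r,n)$ prepares $R$ *blocks* and all tests below. Each block has a *reference list* and a *probe list*.
2. For each reference row $q$ in turn, clients $1,\dots,n-1$ run $\mathsf{Eval}$ on their entries of $q$, with client $n$ as receiver. The function is $(z_1,\dots,z_{n-1})\mapsto F(z_1,\dots,z_{n-1},\cdot)$. Client $n$ evaluates the resulting table at $q_n$ and broadcasts the value as the *label* of $q$.
3. Every probe row is compared with every reference row of its block. The receiver privately gives the probe the label of its first match, or the label $\bot$ if there is none.
4. The receiver colours the blocks $1,2,3$ uniformly at random, redrawing if colour 3 is unused. It announces only the blocks of colour 1, which are *opened*. For each probe row of an opened block, each client $i$ and each $v\in Z_i$, a test is run in which only client $i$ may object. It objects if its entry is not $v$.
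5. All probe rows of unopened blocks are compared with one another and with $z$.
6. The receiver announces an abort unless the following three conditions hold.
   - **(C1)** Every opened probe row has exactly one matching value for each client, and its label is $F$ of these values.
   - **(C2)** Any two matching probe rows in blocks of colour 2 have equal labels.
   - **(C3)** Every block of colour 3 has a probe row matching $z$, and the first such rows of these blocks all match one another.

If there is no abort, the receiver privately outputs the most common label among the first rows in (C3).

### D. Aggregation of the Real Inputs

Give each client an additional *void bit* $\beta_i$. Define $F(x,\beta)=f(x)$ if all void bits are zero. Otherwise let $F(x,\beta)=*$, a new symbol. An attempt consists of four steps.

1. For each $k\in[L]$, a separate call to $\mathsf{Sample}(0,m)$ prepares list $k$ over $X$, together with $R$ further tests. Each client $i$ picks a uniform permutation $\pi_{k,i}$ of $X_i$ for each list. It sets $\beta_{k,i}=1$ on a random $p$-subset of the lists, and we say that it *voids* them.
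2. For each row $u$ of each list $k$, the nodes run $\mathsf{Eval}(0,m,F)$ on the inputs $(\pi_{k,i}(u_i),\beta_{k,i})$. The server keeps the result as the row's label. A list is *live* if none of its labels is $*$. The server aborts if fewer than $L/2$ lists are live. After any abort, the whole attempt is inspected.
3. Client $i$ sets $s_{k,i}=\pi_{k,i}^{-1}(x_i)$. Every row of list $k$ is compared with $s_k$. If a live list has a match, the server outputs the label of the first such match and announces that the protocol is finished.
4. Otherwise the server broadcasts the set $D_0$ of lists with no match, which must have size at least $L/2$. For $i=1,\dots,m$, client $i$ broadcasts the subset $D_i\subseteq D_{i-1}$ of lists that it voided. If $|D_i|<(p/2)|D_{i-1}|$, the edge from $i$ to its parent is deleted. If this never happens, take one $k\in D_m$ and inspect only its $\mathsf{Sample}$ call and its comparisons in Step 3. Client $i$ publishes $s_{k,i}$ as its input and does not publish $\pi_{k,i}$.

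The real inputs are first used in Step 3.

### E. Illustrative Example

Let four clients hold bits, and let $f=1$ when at least two bits are one. Suppose client 4 is corrupt. Honest sums 2 and 3 give the same residual function, so they must be indistinguishable. Ordinary secure summation distinguishes them. It also lets client 4 cancel honest votes by submitting a negative number.

Suppose that in SecFA client 4 objects to every row in Step 3, on every list that it has not voided. An honest server puts these lists in $D_0$. Each honest client retains about a $p$ fraction of them. Client 4 either retains too few or allows one to be inspected, and in both cases it loses an edge. After four such attempts it is inactive.

Now suppose a corrupt server invents failures in order to exclude client 3. It can get the edges from client 3 to nodes 0 and 4 deleted, but not those to clients 1 and 2. The three honest clients stay active together or leave together.

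## IV. Theoretical Analysis

### A. Correctness and Privacy Guarantees

**Theorem 1.** *For every $f$ and $\lambda\ge1$, SecFA is $2^{-\lambda}$-secure against any number of malicious clients, with or without the server. It uses at most $\binom{N+1}{2}+1$ attempts and $(\lambda|X|)^{O(N)}$ bits of communication.*

Security is proved in the Appendix, and the cost is computed in Section IV-B. The next result shows that the leakage allowed by (S2) cannot be reduced.

**Theorem 2.** *Suppose a protocol satisfies (S1) with error $\varepsilon$. For every $C$, the server and the clients in $C$, following the protocol, can compute $f(x_H,\cdot)$ with error probability at most $3\varepsilon|X|$.*

*Proof.* Let $t$ consist of all broadcasts and all messages between $H$ and the other nodes. Given $t$ and the inputs, the law of the coins of $C\cup\{0\}$ depends only on $t$ and $x_C$.

For each $x'_C$, resample these coins from their law given $(t,x'_C)$, and compute the server's output. If the actual input were $x'_C$, the result would be $f(x_H,x'_C)$ with probability at least $1-\varepsilon$. Now apply (S1) with $H$ as the corrupt set. It shows that replacing $x'_C$ by the actual input changes the law of $t$ by at most $2\varepsilon$. A union bound over $x'_C$ completes the proof. ∎

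We next remove the server. We use the theorem of Rabin and Ben-Or [15]: with private channels and broadcast, $N$ parties can emulate a trusted party with statistical security and guaranteed output against fewer than $N/2$ malicious parties. The trusted party may keep a secret state between steps. The cost is polynomial in $N$, the security parameter and the size of the trusted party's circuits.

**Corollary 1.** *Every $N$-party function on a finite domain has a single protocol, using private channels and broadcast, with both of the following properties up to error $2^{-\lambda}$. It is fully secure, with guaranteed output, against a malicious minority. Any malicious coalition learns at most the residual function of the honest inputs.*

*Proof.* Run SecFA with parameter $\lambda+1$ and emulate its server by [15]. The emulated server delivers the final value to everyone. To emulate a server broadcast, each party broadcasts the value it received from the emulation. All parties take the majority value, or a default if there is none.

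With a corrupt minority, the emulated server is honest. By (S1), a simulator can sample $(V,\xi)$, submit $\xi$, and append the returned output to $V$.

With any coalition, the honest parties still agree on every server broadcast. Their part in the emulation uses only fresh coins and messages that the server may see. The adversary and the emulation together therefore form a corrupt server, and (S2) applies. ∎

*Remark 1.* In embedding aggregation, client $r$ needs its own output $f_r(x)$, the aggregates of its own entities. Run SecFA once for each $r$, with client $r$ also acting as the server. Every honest client then obtains an output on the true honest inputs and legal corrupt inputs. The corrupt inputs may differ between runs. A coalition learns only the residual functions of its own outputs. For the averages of [1], these are determined by the honest sum and owner count of each entity. The same construction applies to medians and trimmed means.

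### B. Complexity Analysis

Apart from its subcalls, a call to $\mathsf{Eval}$ uses $O(R^4)$ tests and $\mathrm{poly}(Q,\kappa)$ bits. It makes $R^2$ subcalls with one fewer client. An attempt makes $LR$ top-level calls, and inspection adds only a polynomial factor. Every unsuccessful attempt deletes an edge. Since $Q\le|X|^2$, the total is
$$O(N^2)\cdot LR\cdot R^{2N}\cdot\mathrm{poly}(Q,\kappa)=(\lambda|X|)^{O(N)}.$$

For fixed $N$, this is polynomial in the truth table and in $\lambda$. The bound concerns communication. We do not claim that the public computation of $\varphi$ is efficient.

*Remark 2.* Communication $2^{o(N)}$ for all functions of $N$ bits would give statistical secret sharing with shares of size $2^{o(N)}$ for every monotone access structure $\mathcal A$. We know of no such scheme. To see the implication, add a client holding a secret bit $s$, and run the protocol for $s\cdot\mathcal A(x)$ on $x=0$. Let share $i$ contain all messages seen by client $i$ or the server. Authorized sets recover $s$ by the proof of Theorem 2, and (S2) hides it from the other sets.

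## V. Conclusion

Every aggregation rule on a finite domain admits guaranteed output against arbitrary malicious clients, together with the least possible leakage to a malicious server. The result is a feasibility theorem. Its cost is exponential in the input length, and it assumes broadcast and a static adversary. Which rules admit polynomial communication with the same guarantees remains open.

## Appendix: Proof of Theorem 1

We may take the adversary to be deterministic. We analyze one attempt, assuming that the honest nodes are active and pairwise adjacent. We will show that pairwise adjacency is preserved.

Call a probability *small* if it is at most $(Q\kappa)^{O(1)}2^{-\kappa}$, with an absolute exponent. The redrawing of subsets and colourings has small probability, and we ignore it in probability estimates. The *honest part* of a row is its restriction to the honest clients. The *pattern* of a collection of rows records which of their honest parts are equal.

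### A. Sums and Tests

**Lemma 1.** *(a) If $r$ is honest, the adversary's view of a sum is independent of the honest vectors. The receiver obtains their sum plus a shift determined by that view.*

*(b) If $r$ is corrupt, the view depends on the honest vectors only through their sum. The view of a test, including its certificate, depends on the objections only through whether some honest client objects.*

*Proof.* In (a), each honest broadcast contains its own unknown pad shared with $r$. In the receiver's sum, pads between honest nodes cancel. The shift consists of the corrupt broadcasts and the pads between honest and corrupt nodes.

In (b), the pads of the honest clique make the honest broadcasts uniform subject to their sum. For a test, let the honest vectors be the columns of matrices $A$ and $B$. The adversary sees $(AB^{\mathsf T},Ao)$, where $o$ is the indicator vector of the honest objectors. For invertible $G$, the substitution $(A,B)\mapsto(AG,BG^{-\mathsf T})$ preserves the uniform law and the product $AB^{\mathsf T}$. Such matrices act transitively on nonzero vectors $o$. ∎

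### B. Certified Sampling

**Lemma 2.** *$\mathsf{Sample}$ selects an instance or deletes an edge. The probability that it deletes an edge between honest nodes is small.*

*Proof.* Only Step 4 needs an argument. If it is reached, the published data are consistent. More than $K/4$ instances are therefore unmasked and not good. Each of them has $\varphi(\omega_1,\dots,\omega_n)=1$, and so has a suspect. Hence
$$|S|\ge\frac K{4N},\qquad w(r)\ge\frac K{32N^2}>(N+1)\theta.$$
There is a path from $r$ to $j$ with at most $N$ edges. If $w(j)\le\theta$, one of its edges has a gap larger than $\theta$. So an edge is deleted. It remains to exclude three events.

*An honest $j$ has $w(j)>\theta$.* In the instances that $j$ masks, its tapes are independent of all delivered sums and of everything published before its turn. By (1) and the definition of a suspect, $j$ can be the suspect only if $\varphi(\omega_1,\dots,\omega_{j-1})<\delta^{n-j+1}$. Markov's inequality then bounds the probability that it is the suspect by $\delta$. Given the earlier data, these events are independent across instances. Their number exceeds $2\delta K$ with probability at most $e^{-\delta K/3}$.

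*Honest nodes $u,v\ne r$ have a gap larger than $\theta$.* The set $S$ is fixed before any $M_v$ is published. Until then, the delivered sums and the adversary's view depend on the honest masking sets only through their union. Condition on these data, on the tapes, and on the instances masked by exactly one of $u,v$. In each such instance, the masker is independently $u$ or $v$ with equal probability. Thus $w(u)-w(v)$ is a sum of at most $K$ independent signs. The event has probability at most $2e^{-\theta^2/(2K)}$.

*The receiver $r$ and a node $v$ are honest and have such a gap.* Consider the run in which $r$ always announces failure. It agrees with the real run, up to the publication of the tapes, whenever Step 4 is reached. By Lemma 1(a), its set $S$ is independent of $M_v$. So $w(v)$ is binomial with mean $w(r)$, and the same bound holds.

A union bound over nodes and pairs completes the proof. ∎

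We use two devices when the receiver is honest.

**Forced runs.** In the $k$th *forced run*, the receiver announces success and selects instance $k$ whatever it received, and the nodes continue. The honest tapes of this instance then keep their original law, independently of the adversary's view of $\mathsf{Sample}$. Every real run that selects an instance agrees with one forced run. So an event after selection that has probability at most $\eta$ in every forced run has probability at most $K\eta$ in the real run.

**Ideal tests.** Within $\mathsf{Sample}$, and in every forced run, the shift in a test is independent of that test's honest vectors $A_i$. If an honest client objects, a match therefore has probability $2^{-\kappa}$. At a small cost in error, we adopt the following rule for instances masked by no honest node:
$$\text{a test matches}\iff\text{no honest client objects and its shift is zero.}\tag{2}$$
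Under (2), the receiver's announcements in $\mathsf{Sample}$ depend on each list only through its pattern.

### C. Evaluation

In this subsection, $H$ and $C$ denote the honest and corrupt clients in $[n]$. The view ends when the call ends, so it does not include an inspection that follows an abort.

**Lemma 3.** *There are errors $\varepsilon_n\le(Q\kappa)^{O(n)}2^{-\kappa}$ for which $\mathsf{Eval}(r,n,F)$ has these properties.*

*(a) If all nodes follow the protocol with arbitrary coins, then either a $\mathsf{Sample}$ call deletes an edge, or $r$ outputs $F(z)$.*

*(b) If $r$ is corrupt, (S2) holds for $F$ with error $\varepsilon_n$.*

*(c) If $r$ is honest, (S1) holds for $F$ with error $\varepsilon_n$, except that there is no output when $V$ shows an abort or a deletion.*

*Proof.* We use induction on $n$. The case $n=0$ is immediate.

**(a)** After a selection, all tests are exact and all lists are complete. The reference labels are correct by induction. Every probe therefore gets its correct label. Conditions (C1)–(C3) hold, and every label used for the output is $F(z)$.

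**(b)** We first replace the $R^2$ subcalls, one at a time. Each uses fresh coins, so the induction hypothesis applies after conditioning on everything before it.

If client $n$ is corrupt, run the subcall on a fixed representative of the inputs with residual function $F(q_H,\cdot)$, using (b). If client $n$ is honest, replace the subcall by the pair $(V,\xi)$ from (c). Its broadcast label is then $F(q_H,\xi)$. In both cases, the view of Step 2 now depends on a reference row only through $F(q_H,\cdot)$.

Let $z_H$ and $z'_H$ have the same residual function, and let $\rho$ be the transposition of $Z_H$ that exchanges them. Condition on the view up to the announcement of the opened blocks. By Lemma 1(b), its likelihood depends on each block only through the joint pattern of its two lists and the residual functions of its reference rows.

Applying $\rho$ to the honest parts of all rows of a block preserves these data and the uniform prior. The conditional law is therefore invariant under applying $\rho$ to all unopened blocks. The rest of the view depends only on the opened probes and on the joint pattern of $z$ and the unopened probes. So it has the same law for $z_H$ and $z'_H$. A run that stops earlier has not used $z$.

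**(c)** Adopt rule (2). Define the *type* of a probe row as a function $\Lambda$ on $Z_H$. Its value $\Lambda(v)$ is the label of the first reference row in the block that has honest part $v$ and zero shift in its comparison with this probe. If there is no such row, the value is $\bot$. The probe's label is its type evaluated at its own honest part.

A type is *legal* if it equals $F(\cdot,\xi)$ for some $\xi\in Z_C$. Take the most frequent type among the rows used in (C3). If it is legal, let $\xi$ represent it. In all other cases, let $\xi$ be a default.

*The law of the view and $\xi$ does not depend on $z_H$.* Let $\rho$ exchange any two inputs $z_H,z'_H$. Draw the colouring in advance, and apply $\rho$ to the input and to the honest parts of all probes of colour 3. This map preserves the law of the probes and the pattern of each list. It therefore preserves whether $\mathsf{Sample}$ selects an instance, and which one. If no instance is selected, $z$ is never used.

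Otherwise, the map leaves Step 2 and all types unchanged. It does not affect (C1) or (C2), which use other blocks. It preserves (C3) and the rows used there, since they depend only on equalities and shifts. By Lemma 1(a), the probes affect the adversary's view only through the receiver's announcements. This proves the claim.

*Acceptance with an output other than $F(z_H,\xi)$ has small probability.* It suffices to consider a forced run. Condition on the reference lists and the view through Step 3. This fixes all types. The honest parts of the probes and the colours remain independent and uniform.

Suppose at least $R/100$ blocks contain a probe of illegal type. The values opened for corrupt clients are determined by shifts. They may depend on the opened set, but not on the probes. For any such values, an illegal type disagrees with $F$ on at least one honest part. Hence (C1) holds with probability at most
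$$\left(1-\frac1{3Q}\right)^{R/100},$$
which is small.

Suppose instead that fewer than $R/100$ blocks contain an illegal type. Condition also on the set $U$ of unopened blocks and on all remaining shifts. Except with small probability, $|U|\ge R/2$.

For $b\in U$ and $v\in Z_H$, let $\tau_b(v)$ be the first probe of block $b$ with honest part $v$ and zero shift in its comparison with $z$. It may be undefined. Put $v_b=z_H$ if $b$ has colour 3. If $b$ has colour 2, draw $v_b$ uniformly, for the analysis only. Set $\tau_b=\tau_b(v_b)$.

By symmetry, the law of $\tau_b(v)$ does not depend on $v$. So $\tau_b$ is independent of the colour of $b$ and of $v_b$. Different blocks are independent. Condition on all $\tau_b$. There are three cases.

1. At least $0.01|U|$ of the $\tau_b$ are undefined. Then (C3) holds with probability at most $2^{-0.01|U|}$.
2. At least $0.9|U|$ of them have a common type. This type is legal, since $0.9|U|>R/100$. Except with probability $e^{-\Omega(R)}$, at least $0.4|U|$ of these blocks have colour 3. At most $0.1|U|$ other blocks do. The output, if there is one, is then $F(z_H,\xi)$.
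3. Neither holds. Take a maximal family of disjoint pairs of defined $\tau_b$ with different types. The unpaired rows share one type, so there are more than $0.045|U|$ pairs.

In the third case, consider one pair. If the comparison of its rows has nonzero shift, then (C3) fails when both blocks have colour 3. This has probability $1/4$.

If the shift is zero, choose a value $v$ on which the two types differ. With probability at least $1/(4Q^2)$, both blocks have colour 2 and both have $v_b=v$. The two rows then match and have different labels, so (C2) fails. These events are independent across pairs. The receiver accepts with probability $e^{-\Omega(R/Q^2)}$, which is small.

Parts (b) and (c) thus hold with $\varepsilon_n\le2R^2\varepsilon_{n-1}+\eta$ for a small $\eta$. This gives the stated bound. ∎

### D. Completion of the Proof

**Every unsuccessful attempt deletes an edge.** Lemma 2 covers the $\mathsf{Sample}$ calls. In an execution that follows the protocol, Lemma 3(a) excludes an abort in $\mathsf{Eval}$. At most $2pLN=L/4$ lists are voided, so the server does not abort either. An inspection in Step 2 therefore deletes an edge.

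If Step 4 reaches its inspection, then $|D_m|\ge(p/2)^mL/2>0$. In a consistent execution the inspected list is complete, so one of its rows matches $s_k$. This contradicts $k\in D_0$, and again an edge is deleted.

**Replacing the evaluations.** Steps 1 and 2 do not use $x$. If the attempt ends there, the law of the inspection given the preceding view does not depend on $x$. For the remaining arguments we may therefore omit that inspection.

Replace the $LR$ calls to $\mathsf{Eval}$ as in the proof of Lemma 3(b). With an honest server, each becomes a pair $(V,\xi)$ independent of the honest inputs. With a corrupt server, each depends on those inputs only through the residual function of $F$. This costs at most $LR\varepsilon_m$ in distance.

**Honest edges survive.** By Lemma 2, only the deletion of an edge from an honest client $i$ to an honest parent remains to be considered.

Suppose the parent is a client. It voided every list in $D_{i-1}$. On the lists that it voided, the residual function of $F$ is constantly $*$. So client $i$'s void bits on these lists are independent of everything observed before its turn.

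Suppose the parent is the server. Consider the run in which the server skips the count of live lists and always proceeds from Step 3 to Step 4. It agrees with the real run whenever the real run reaches Step 4. In this run, $D_{i-1}$ is independent of client $i$'s void bits.

In both cases, $|D_i|$ is binomial with parameters $|D_{i-1}|$ and $p$. Client $i$ speaks only if $|D_{i-1}|\ge(p/2)^{i-1}L/2$, which gives $p|D_{i-1}|\ge8\kappa$. The Chernoff bound shows that its edge is deleted with probability at most $e^{-\kappa}$.

**Honest server.** Adopt rule (2). After the replacement, the permutations affect neither the adversary's view of Step 2 nor which lists are live. The honest symbols $s_{k,i}=\pi_{k,i}^{-1}(x_i)$ are therefore uniform and independent of those data, for every $x_H$.

Steps 3 and 4 use the real inputs only through these symbols. So the joint law of the view, the selected row and that row's extracted corrupt input does not depend on $x_H$.

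If row $u$ of list $k$ is selected, rule (2) gives $\pi_{k,i}(u_i)=x_i$ for every honest $i$. Its label is not $*$, so it is $f(x_H,\xi)$ for the extracted input $\xi$. Extending $\xi$ by the defaults of the inactive clients gives (S1) for this attempt.

**Corrupt server.** Condition on the honest void bits. If an honest client voids list $k$, the view of Step 2 is independent of that list's honest permutations. Its honest symbols $s_{k,i}$ are then uniform. The list reveals nothing about $x_H$, even if it is inspected in Step 4.

A list voided by no honest client is never inspected in Step 4, provided $H\ne\varnothing$. (If $H=\varnothing$ there is nothing to hide.) The permuted honest parts of its rows are independent and uniform in $X_H$. By Lemma 1(b) and the replacement, the view depends on them only through their pattern, their residual functions, and which of them equal $x_H$.

Let $x_H$ and $x'_H$ have the same residual function. Exchanging these two values in all such rows preserves their law, and carries the data for $x_H$ to the data for $x'_H$. This gives (S2) for this attempt.

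**All attempts.** As long as honest edges survive, an honest server keeps every honest client active. With a corrupt server, the honest clients are all active or all inactive. Inactive clients send nothing further. Fixing inputs of corrupt clients preserves equality of residual functions.

The arguments above thus apply to each attempt, given the preceding ones. Summing over at most $\binom{N+1}{2}+1$ attempts bounds the total error by $(Q\kappa)^{O(N)}2^{-\kappa}$. For sufficiently large $c$, this is at most $2^{-\lambda}$. ∎
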